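# Amenability and the Minimal Size of Finite Abstractions of Switched Orthogonal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delimpaltadakis and Gleizer bounded the size of a finite abstraction from below by treating it as a lossy code for trajectories. We ask whether such a bound can be attained, in particular when the system has inputs. We answer this for switched systems whose finitely many modes are orthogonal matrices with algebraic entries, acting on a compact $n$-dimensional state space. For horizon $l$ and root-mean-square error $\varepsilon$, trajectory codes need order $\varepsilon^{-n}$ words, finite Markov models need order $l^{d/2}\varepsilon^{-n}$ states, and sound abstractions need order $l^{d}\varepsilon^{-n}$ states. Here $d$ is the largest orbit dimension of the semisimple part of the closed group generated by the modes. The lower bounds hold for all horizons and all small $\varepsilon$, even with overlapping cells and memory. The matching upper bounds hold once $\varepsilon$ is small in terms of $l$. Hence, at high resolution, the coding bound is attained within a horizon-independent factor exactly when the modes generate an amenable group.

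For stable systems $x^+=\lambda U_ux+b_u$ with orthogonal $U_u$, the standard grid exceeds the coding bound by a factor of order $(1-\lambda)^{-n}$. For $n\le2$, this factor can be removed at sufficiently high resolution. For $n\ge3$ and $\lambda$ near one, no abstraction can remove it, provided that the $U_u$ are algebraic and generate a dense subgroup of $SO(n)$, and the undamped modes have no common fixed point.

## I. Introduction

A finite abstraction replaces a dynamical system by a transition system whose runs enclose all true trajectories, so that verification and synthesis become graph problems [2]. Its size limits its use. Standard constructions round the state to a grid at every step and add up the rounding errors [3], [4]. If the dynamics do not damp these errors, accuracy $\varepsilon$ over $l$ steps requires a mesh of order $\varepsilon/l$, and thus order $(l/\varepsilon)^n$ states.

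Delimpaltadakis and Gleizer [1] asked how large an abstraction has to be. They observed that the reachable sets of an abstraction cover the space of trajectories, and used rate-distortion theory to bound the size of every such cover. For an orthogonal linear map their bound has order $\varepsilon^{-n}$, whatever the horizon. They proposed trajectory coding as the route to minimal abstractions, and left open the general construction and the extension to inputs.

The two estimates differ by $l^n$. A code stores the initial condition once. An abstraction must also update what it stores, step by step, within one finite set. We determine the cost of this requirement for systems that neither amplify nor damp errors, and study it for systems that damp them weakly.

### Contributions

For orthogonal modes we define an integer $d\in\{0,\dots,n\}$ from the group they generate, and prove the following.

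1. If the entries are algebraic, every abstraction needs at least a constant times $l^d\varepsilon^{-n}$ states, for all $l$ and all small $\varepsilon$. Giving up soundness and allowing random transitions lowers this bound only to $l^{d/2}\varepsilon^{-n}$. For arbitrary real entries, both bounds hold up to a polylogarithmic factor (Theorem IV.1).
2. Both orders are attained when $\varepsilon$ is small in terms of $l$, the first by an ordinary partition (Theorem IV.2). In this regime, and for algebraic entries, amenability characterizes the systems for which abstraction costs no more than coding, up to a constant (Corollary IV.3).
3. For damped affine systems with orthogonal parts $U_u$, the grid of Girard, Pola and Tabuada [3] loses a factor $(1-\lambda)^{-n}$ at high resolution if the $U_u$ generate a virtually abelian group. It is optimal up to a constant for weak damping if $n\ge3$, the $U_u$ are algebraic and densely generate $SO(n)$, and the undamped modes share no fixed point (Theorem IV.4).

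### Related work

Abstractions have been made smaller by optimized grids [5], multirate sampling [6], mode sequences used as states [7], and overlapping cells [8]. Our lower bounds cover any such device, as long as the model reproduces the response to every input word. They do not concern models that discard inputs or correct them by feedback.

Besides [1], the closest lower bound we know is Wang's theorem on deterministic approximate counting [9], which concerns translations of an integer lattice. As in [9] and [10], we label a machine state by the true states compatible with it. Our setting adds a continuous state space at arbitrarily high resolution, where commuting modes turn out to carry no penalty. Vigolo [17] relates spectral gap to expansion of the transition graphs of partitions, which is a different question from prediction error.

We borrow several ideas. The telescoping of Steiner points comes from nested convex body chasing [11], and the continuity of smoothed entropy from Polyanskiy and Wu [12]. The arithmetic input is the spectral gap theorem of Bourgain–Gamburd [13] and Benoist–de Saxcé [14]. Our treatment of translations follows the idea of Lindenstrauss and Varjú [15]. Spectral gaps on products are studied in [16]; we prove the qualitative statement that we need.

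## II. Preliminaries

### A. Entropy and Steiner points

We write $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. For densities $p,p'$, both $\mathrm{KL}(p\|p')^{1/2}\ge\|\sqrt p-\sqrt{p'}\|_2$ and $\|\sqrt p-\sqrt{p'}\|_2\ge\frac12\|p-p'\|_1$ hold. An invertible affine map $g$ acts unitarily on $L^2(\mathbb R^\nu)$ by
$$T_g\psi=|\det Dg|^{-1/2}\,\psi\circ g^{-1}.$$
If $X$ has density $p$, then $g(X)$ has density $(T_g\sqrt p)^2$.

Let $K\subset\mathbb R^\nu$ be nonempty, compact and convex, with support function $H_K$. Averaging over the unit sphere, set
$$w(K)=\int H_K(v)\,dv,\qquad \operatorname{st}(K)=\nu\int H_K(v)\,v\,dv .$$
The *Steiner point* $\operatorname{st}(K)$ lies in $K$ and commutes with similarities [22]. Also $0\le w(K)\le\operatorname{diam}K$, and a similarity of ratio $\lambda$ multiplies $w$ by $\lambda$. Since support functions are monotone,
$$K\subseteq K'\quad\Longrightarrow\quad|\operatorname{st}(K')-\operatorname{st}(K)|\le\nu\,\big(w(K')-w(K)\big).\tag{1}$$

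### B. Groups and spectral gap

A group is *virtually abelian* if it has an abelian subgroup of finite index. Such groups, and extensions of them by abelian groups, are amenable. A group containing a free subgroup of rank two is not.

A finite subset $F$ of a compact group has a *spectral gap* if there is $\kappa>0$ such that
$$\sum_{\gamma\in F}\|\pi(\gamma)v-v\|^2\ge\kappa\|v\|^2$$
in every nontrivial irreducible unitary representation $\pi$. In any unitary representation, the left side is then at least $\kappa$ times the squared distance from $v$ to the invariant vectors.

**Theorem II.1** ([14]). *Let a finite set $F$ generate a dense subgroup of a compact connected simple Lie group. If the maps $\operatorname{Ad}\gamma$, $\gamma\in F$, have algebraic entries in some basis of the Lie algebra, then $F$ has a spectral gap.*

**Theorem II.2.** *Let $S$ be a nontrivial compact connected semisimple Lie group.*

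*(a) Every dense subgroup of $S$ contains two elements generating a dense free subgroup of rank two* [18].

*(b) (Solovay–Kitaev theorem; see* [19] *for this generality.) If a finite set $F$ generates a dense subgroup, there are $C,a$ such that, for $\varrho\le1/2$, every element of $S$ is within $\varrho$ of a word in $F\cup F^{-1}$ of length at most $C\log^a(1/\varrho)$.*

**Theorem II.3** ([20]). *Let a countable amenable group act on a standard $\sigma$-finite measure space, preserving null sets. Off a null set, its orbit relation is an increasing union of Borel equivalence relations with finite classes.*

## III. Abstractions of switched systems

### A. The systems

We consider $x^+=f_u(x)$, $u\in\{1,\dots,m\}$, on a compact set $\mathcal X\subset\mathbb R^\nu$, under one of two assumptions.

**Assumption 1** (Lossless system). $f_u(x)=U_ux$ with $U_u$ orthogonal. The set $\mathcal X$ has positive volume in a connected, properly embedded, smooth $n$-dimensional submanifold $\mathcal M$ without boundary that spans $\mathbb R^\nu$. Moreover $U_u\mathcal M=\mathcal M$ and $U_u\mathcal X=\mathcal X$. We set $\lambda=1$.

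Examples are balls in $\mathcal M=\mathbb R^n$, spheres, tori and compact matrix groups.

**Assumption 2** (Damped system). $\nu=n$ and $f_u(x)=\lambda U_ux+b_u$, with $U_u$ orthogonal, $\lambda\in[1/2,1)$, and some $b_u\ne0$. The set $\mathcal X$ is the forward invariant ball of radius $\max_u|b_u|/(1-\lambda)$ about the origin.

Let $V$ be the $n$-dimensional volume of $\mathcal X$ and $\mu$ the uniform distribution on $\mathcal X$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $U_u,b_u$ and, under Assumption 1, on $\mathcal M,\mathcal X$. They never depend on $l$, $\varepsilon$ or $\lambda$. In both cases,
$$\mu(B(x,\varrho))\le C\varrho^n/V\ \ (\varrho>0),\qquad \mathcal X\text{ is covered by }CV\varrho^{-n}\text{ balls of radius }\varrho\ \ (\varrho\le1).\tag{2}$$

### B. Finite models

An initial state $x$ and an input word $\mathbf u$ determine a trajectory $\xi=(\xi_0,\dots,\xi_{l-1})$.

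**Definition III.1** (Abstraction). An abstraction consists of a finite set $\mathcal Y$, nonempty cells $[q]\subseteq\mathbb R^\nu$ for $q\in\mathcal Y$, a measurable encoder $\operatorname{enc}:\mathcal X\to\mathcal Y$, and nonempty successor sets $\Delta(q,u)\subseteq\mathcal Y$. A run satisfies $q_0=\operatorname{enc}(x)$ and $q_{t+1}\in\Delta(q_t,u_t)$. Let $\Omega(x,\mathbf u)$ be the union of $[q_0]\times\dots\times[q_{l-1}]$ over all runs. We require *soundness*: $\xi\in\Omega(x,\mathbf u)$. The size is $|\mathcal Y|$, and the distortion at $x$ is
$$D(x)=\max_{\mathbf u}\ \sup_{\xi'\in\Omega(x,\mathbf u)}\frac1l\|\xi-\xi'\|^2 .$$
In a *partition abstraction*, the cells partition $\mathcal X$, the encoder returns the cell of $x$, and $\Delta(q,u)$ consists of the cells meeting $f_u([q])$.

For $m=1$ this is the distortion of [1]. Let $N_{\rm abs}(l,\varepsilon)$ be the least size of an abstraction with $\int D\,d\mu\le\varepsilon^2$, and $N_{\rm part}(l,\varepsilon)$ the same for partition abstractions. Let $N_{\rm cov}(l,\varepsilon)$ be the same for *trajectory codes*, in which $\Omega(x,\mathbf u)\ni\xi$ may be any set determined by $\operatorname{enc}(x)$ and $\mathbf u$. Thus $N_{\rm cov}\le N_{\rm abs}\le N_{\rm part}$.

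An abstraction has *precision* $\varepsilon$ if $|y-\xi_t|\le\varepsilon$ for all $y\in[q_t]$, along all runs. Let $N_\infty(\varepsilon)$ be the least size of a single abstraction that is sound and has precision $\varepsilon$ for every horizon. An input-preserving $\varepsilon$-approximately bisimilar model [3] gives precision $2\varepsilon$, with balls as cells.

**Definition III.2** (Markov model). A Markov model has finitely many states with outputs $y(q)\in\mathbb R^\nu$. It draws $q_0$ from a law depending on $\xi_0$, and $q_{t+1}$ from a law depending on $(q_t,u_t)$. Let $N_{\rm mc}(l,\varepsilon)$ be the least size for which $\mathbb E\frac1l\sum_t|\xi_t-y(q_t)|^2\le\varepsilon^2$, with $\xi_0\sim\mu$ and independent uniform inputs. No soundness is required.

**Proposition III.3** (The coding limit). *Under either assumption, if $(1-\lambda)l\le1$ and $\varepsilon\le1$, then $N_{\rm cov}(l,\varepsilon)\asymp V\varepsilon^{-n}$.*

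A lower bound that applies to all trajectory codes, as the bound of [1] does, therefore cannot exceed this order.

## IV. The size-accuracy laws

### A. Lossless systems

Let $\Gamma$ be the group generated by the $U_u$, let $G$ be its closure, and let $G^0$ be the identity component of $G$. The commutator subgroup $S=[G^0,G^0]$ is compact, connected, normal in $G$, and semisimple or trivial. Define
$$d=\max_{x\in\mathcal M}\dim(Sx).$$

**Theorem IV.1** (Converse). *Let Assumption 1 hold, and let the $U_u$ have algebraic entries. There is $\varepsilon_0>0$ such that, for all $l\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$N_{\rm abs}(l,\varepsilon)\ge c\,l^{d}\varepsilon^{-n},\qquad N_{\rm mc}(l,\varepsilon)\ge c\,l^{d/2}\varepsilon^{-n}.$$
*For arbitrary real entries, the same holds with the right sides divided by $\log^{C}(l/\varepsilon)$.*

**Theorem IV.2** (Achievability). *Let Assumption 1 hold, with arbitrary real entries. For every $l$ there is $\varepsilon_1(l)>0$ such that, for $\varepsilon\le\varepsilon_1(l)$,*
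$$N_{\rm part}(l,\varepsilon)\le C\,l^{d}\varepsilon^{-n},\qquad N_{\rm mc}(l,\varepsilon)\le C\,l^{d/2}\varepsilon^{-n}.$$
*The partition can be chosen with precision $\varepsilon$ over the horizon $l$.*

**Corollary IV.3** (When coding is enough). *Under Assumption 1 with algebraic entries, the following are equivalent:*

1. $\sup_l\limsup_{\varepsilon\to0}N_{\rm abs}(l,\varepsilon)/N_{\rm cov}(l,\varepsilon)<\infty$;
2. $d=0$;
3. *$\Gamma$ is virtually abelian;*
4. *$\Gamma$ is amenable.*

*Proof.* The two theorems and Proposition III.3 give $1\Leftrightarrow2$. If $d=0$, the connected group $S$ fixes $\mathcal M$ pointwise and is therefore trivial. Then $G^0$ is abelian, which gives 3, and 3 implies 4. If $d>0$, the commutator subgroup of $\Gamma\cap G^0$ is dense in $S\neq\{1\}$. By Theorem II.2(a), $\Gamma$ is not amenable. ∎

In particular, for one lossless mode, the order $\varepsilon^{-n}$ found in [1] is attained by partitions at high resolution, with a constant independent of the horizon.

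**Remark 1** (Scope). The proof of Theorem IV.1 also allows cells, outputs and transitions to depend on time, with the size counted per time step. Some restriction on $\varepsilon$ is necessary in Theorem IV.2. For example, under an irrational rotation of the circle, every abstraction has eventually periodic runs, so abstractions of bounded size cannot stay accurate as $l\to\infty$.

### B. Damped systems

A grid of mesh $(1-\lambda)\varepsilon$ gives $N_\infty(\varepsilon)\le CV((1-\lambda)\varepsilon)^{-n}$, as in [3]. Encoding the initial state already takes order $V\varepsilon^{-n}$ states. Both extremes occur.

**Theorem IV.4.** *Let Assumption 2 hold.*

*(a) Suppose that the $U_u$ generate a virtually abelian group, as they always do for $n\le2$. Then $N_\infty(\varepsilon)\le C_nV\varepsilon^{-n}$ for all sufficiently small $\varepsilon$. The threshold depends on the system, including $\lambda$, while $C_n$ depends only on $n$.*

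*(b) Suppose that $n\ge3$, that the $U_u$ have algebraic entries and generate a dense subgroup of $SO(n)$, and that the maps $x\mapsto U_ux+b_u$ have no common fixed point. There are $\lambda_0<1$ and $\varepsilon_0>0$ such that, for $\lambda\in[\lambda_0,1)$ and $\varepsilon\le\varepsilon_0$,*
$$N_\infty(\varepsilon)\asymp V\big((1-\lambda)\varepsilon\big)^{-n}.$$
*If also $l\le1/(1-\lambda)$, then $N_{\rm abs}\asymp N_{\rm part}\asymp V(l/\varepsilon)^n$ and $N_{\rm mc}\asymp V(\sqrt l/\varepsilon)^n$.*

### C. Why the penalty arises

The lower bounds have three steps. Assume $(1-\lambda)l\le1$, so that $\lambda^l\ge1/4$, and put $l'=\lfloor(l-1)/2\rfloor$. Fix a model of size $N$ and average distortion at most $\varepsilon^2$. Set $\theta=1$ if it is an abstraction and $\theta=1/2$ if it is a Markov model.

First, every model contains a rounding scheme whose errors have a small sum of absolute values.

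**Proposition IV.5** (Rounding errors do not cancel). *There are a random trajectory $\xi$, driven by independent uniform inputs, and random points $\hat\xi_t\in\operatorname{conv}\mathcal X$, $0\le t\le l'$, with the following properties. The law of $\xi_t$ is at most $C\mu$. Each $\hat\xi_t$ takes at most $N$ values and is independent of $u_t$. Moreover,*
$$\mathbb E|\hat\xi_t-\xi_t|\le C\varepsilon,\qquad\sum_{t<l'}\mathbb E|\hat\xi_{t+1}-f_{u_t}(\hat\xi_t)|\le C\varepsilon\,l^{1-\theta}.\tag{3}$$

Second, random switching creates entropy at scale $r$ unless all modes act alike on the law of $\hat\xi_t$ at that scale. Removing one unit of this entropy requires a displacement of order $r$, and (3) limits the total displacement.

To state this, let $Z$ be independent of everything else, with density proportional to $e^{-|z|}$ on $\mathbb R^\nu$. For $r\in(0,1]$, put $r_t=\lambda^tr$. Let $p_t$ be the density of $\hat\xi_t+r_tZ$, and $\psi_t=\sqrt{p_t}$. Call a word in the maps $f_u^{\pm1}$ *balanced* if its exponents sum to zero.

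**Proposition IV.6** (Entropy balance). *For each finite set $F$ of balanced words there are $C_F,l_F$ such that, if $l\ge l_F$, some $t\le l'$ satisfies*
$$\max_{\gamma\in F}\|T_\gamma\psi_t-\psi_t\|_2^2\le C_F\Big(\frac1l+\frac{\varepsilon}{r\,l^{\theta}}\Big).$$

Third, a spectral gap turns these finitely many approximate symmetries into a continuum of them. Let $\mathcal H=S$ under Assumption 1. Under Assumption 2, let $\mathcal H$ be the set of translations of length at most $1/20$.

**Proposition IV.7** (Continuous symmetry). *Assume either Assumption 1 with algebraic entries, or the hypotheses of Theorem IV.4(b) with $\lambda$ close enough to one. There are a finite set $F$ of balanced words and $\eta>0$, independent of $\lambda$, such that for every unit vector $\psi\in L^2(\mathbb R^\nu)$,*
$$\max_{\gamma\in F}\|T_\gamma\psi-\psi\|_2\le\eta\quad\Longrightarrow\quad\sup_{g\in\mathcal H}\|T_g\psi-\psi\|_2\le\tfrac1{10}.$$

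The values of $\hat\xi_t$ must therefore fill the orbits of $\mathcal H$ at scale $\varepsilon l^{-\theta}$, although only accuracy $\varepsilon$ was requested.

## V. Examples

### A. Two rotations of the sphere

Let $\mathcal X$ be the unit sphere in $\mathbb R^3$, and
$$U_1=\frac15\begin{bmatrix}3&-4&0\\4&3&0\\0&0&5\end{bmatrix},\qquad U_2=\frac15\begin{bmatrix}5&0&0\\0&3&-4\\0&4&3\end{bmatrix}.$$
Both have infinite order and their axes are perpendicular, so $G=S=SO(3)$ and $d=2$. Theorem IV.1 and the uniform grid give $N_{\rm abs}\asymp(l/\varepsilon)^2$ for all $l$ and all small $\varepsilon$. If the modes are $U_1$ and $U_1^{-1}$ instead, then $d=0$, and $C\varepsilon^{-2}$ cells suffice at high resolution.

Now append to each $U_u$ the planar rotation by $\arccos(3/5)$, and act on the unit ball of $\mathbb R^5$. Typical orbits of $G=SO(3)\times SO(2)$ have dimension three, but $d=2$. The minimal size at high resolution has order $l^2\varepsilon^{-5}$, whereas the standard grid has order $l^5\varepsilon^{-5}$.

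### B. A stable system in three dimensions

Take $f_1(x)=\lambda U_1x+(0,0,1)^{\mathsf T}$ and $f_2(x)=\lambda U_2x$. At $\lambda=1$ the first map has no fixed point, so Theorem IV.4(b) applies. For $\lambda$ near one and small $\varepsilon$, no choice of cells or memory improves on the grid of [3] by more than a constant factor.

## VI. Conclusion and Future Research

For lossless switched systems with algebraic entries, we have determined the order of the minimal abstraction size at high resolution. Keeping a finite state multiplies the coding limit by $l^{d/2}$, and soundness multiplies it by $l^{d/2}$ again. A tight information theory of abstractions with inputs must therefore account for state updates as well as for the compression of trajectories.

Three questions remain. Algebraicity is used only to obtain a spectral gap, and a gap for arbitrary dense generators would remove the logarithm from Theorem IV.1. We have not quantified $\varepsilon_1(l)$, which depends on how closely short words return orbits to themselves. Finally, we have not treated modes that contract different directions at different rates.

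## VII. Technical Results and Proofs

### A. Rounding schemes and entropy

**Proof of Proposition IV.5.** *Abstractions.* Select one successor in each $\Delta(q,u)$, so that $x$ and $\mathbf u$ determine one run. The set $\mathcal G=\{x:D(x)\le2\varepsilon^2\}$ has $\mu(\mathcal G)\ge1/2$. Let $K_t(q)$ be the closed convex hull of the states $\xi_t$ arising from initial states in $\mathcal G$ and input words whose selected run has $q_t=q$.

Take two such states $x,x'$, with $t\le l'$, and continue both trajectories with the same inputs. The selected runs coincide from time $t$ on. Choose one point in each of their common cells. Each trajectory has total squared distance at most $2l\varepsilon^2$ from these points. The two trajectories stay at least $|x-x'|/4$ apart at each of at least $l/2$ times. Hence $\frac l{32}|x-x'|^2\le8l\varepsilon^2$, that is,
$$\operatorname{diam}K_t(q)\le16\varepsilon.\tag{4}$$

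Draw $\xi_0$ from $\mu$ conditioned on $\mathcal G$. The law of $\xi_t$ is at most $2\lambda^{-nt}\mu\le C\mu$. Put $K_t=K_t(q_t)$ and $\hat\xi_t=\operatorname{st}(K_t)$. Then $|\hat\xi_t-\xi_t|\le16\varepsilon$ and $f_{u_t}(K_t)\subseteq K_{t+1}$. By (1), (4) and $(1-\lambda)l\le1$,
$$\sum_{t<l'}|\hat\xi_{t+1}-f_{u_t}(\hat\xi_t)|\le\nu\sum_{t<l'}\big(w(K_{t+1})-\lambda w(K_t)\big)\le32\nu\varepsilon .$$

*Markov models.* Draw $\xi_0\sim\mu$. Put $\hat\xi_t=\mathbb E[\xi_t\mid q_t]$ and $e_t=\mathbb E|\xi_t-\hat\xi_t|^2$, so that $\sum_te_t\le l\varepsilon^2$. Given $q_t$, the pair $(u_t,q_{t+1})$ is independent of $\xi_t$. Thus $f_{u_t}(\hat\xi_t)=\mathbb E[\xi_{t+1}\mid q_t,u_t,q_{t+1}]$, and orthogonality gives
$$e_{t+1}=\lambda^2e_t+\mathbb E|\hat\xi_{t+1}-f_{u_t}(\hat\xi_t)|^2 .$$
It follows that $e_{t'}\ge e_t/16$ for $t'\ge t$, so $e_t\le32\varepsilon^2$ for $t\le l'$. It also follows that
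$$\sum_{t<l'}\mathbb E|\hat\xi_{t+1}-f_{u_t}(\hat\xi_t)|^2\le16e_{l'}.$$
Cauchy–Schwarz yields (3) with $\theta=1/2$. ∎

**Proof of Proposition III.3.** For the upper bound, partition $\mathcal X$ into sets of diameter at most $\varepsilon$, and decode each set to the trajectories starting in it. For the lower bound, the argument for (4) at $t=0$ applies to any code. It shows that $\mathcal G$ is covered by $N$ sets of diameter at most $16\varepsilon$. Apply (2). ∎

**Lemma VII.1.** *Let $X,X'$ be bounded random vectors, jointly independent of $Z$. Let $p,p'$ be the densities of $X+\varrho Z$ and $X'+\varrho Z$. Then both $|h(p)-h(p')|$ and $\|\sqrt p-\sqrt{p'}\|_2^2$ are at most $\mathbb E|X-X'|/\varrho$.*

*Proof.* The function $\log p'$ is $1/\varrho$-Lipschitz. Therefore
$$h(p)+\mathrm{KL}(p\|p')=-\mathbb E\log p'(X+\varrho Z)\le h(p')+\mathbb E|X-X'|/\varrho .$$
The same holds with $p,p'$ exchanged. Dropping the relative entropies gives the first claim. Adding the two inequalities gives the second. ∎

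**Proof of Proposition IV.6.** Let $p_{t,u}$ be the density of $f_u(\hat\xi_t)+r_{t+1}Z$. The law of $Z$ is invariant under orthogonal maps, so
$$\sqrt{p_{t,u}}=T_{f_u}\psi_t,\qquad h(p_{t,u})=h(p_t)+\nu\log\lambda .$$
Since $u_t$ is independent of $\hat\xi_t$, the density of $f_{u_t}(\hat\xi_t)+r_{t+1}Z$ is $\bar p_t=\frac1m\sum_up_{t,u}$. We have
$$\frac1m\sum_u\|\sqrt{p_{t,u}}-\sqrt{\bar p_t}\|_2^2\le\frac1m\sum_u\mathrm{KL}(p_{t,u}\|\bar p_t)=h(\bar p_t)-h(p_t)-\nu\log\lambda .$$
Put $\delta_t=\mathbb E|\hat\xi_{t+1}-f_{u_t}(\hat\xi_t)|$ and apply Lemma VII.1 to $\bar p_t$ and $p_{t+1}$. This gives
$$a_t:=\frac1m\sum_u\|T_{f_u}\psi_t-\psi_{t+1}\|_2^2\le2\big(h(p_{t+1})-h(p_t)-\nu\log\lambda\big)+\frac{4\delta_t}{r_{t+1}}.\tag{5}$$

Next, recalling that $r/4\le r_t\le r$, we claim that
$$h(\xi_t+r_tZ)=\log V+(\nu-n)\log r+O(1).$$
By the first part of (2), the density of $\xi_t+r_tZ$ is at most $Cr^{n-\nu}/V$, which gives the lower estimate. For the upper estimate, condition on the first ball containing $\xi_t$ in a cover by $CVr^{-n}$ balls of radius $r$. The index has entropy at most $\log(CVr^{-n})$. The conditional variance is at most $Cr^2$, so the conditional entropy is at most $\nu\log r+C$.

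By this claim, Lemma VII.1 and (3), $h(p_{l'})-h(p_0)\le C(1+\varepsilon/r)$. Summing (5) gives
$$\sum_{t<l'}a_t\le C\big(1+\varepsilon l^{1-\theta}/r\big).\tag{6}$$

Let $k$ bound the lengths of the words in $F$, and let $k\le t\le l'-k$. Apply the letters of $\gamma\in F$ to $\psi_t$ one at a time. A letter $f_u$ sends $\psi_j$ to within $\sqrt{ma_j}$ of $\psi_{j+1}$, and $f_u^{-1}$ sends $\psi_{j+1}$ to within $\sqrt{ma_j}$ of $\psi_j$. A balanced word returns to the index $t$. Hence
$$\|T_\gamma\psi_t-\psi_t\|_2^2\le k^2m\sum_{j=t-k}^{t+k-1}a_j .$$
For large $l$ there are at least $l/4$ admissible $t$. Average the right side over them and use (6). ∎

### B. Spectral gap

**Lemma VII.2.** *Let $S_1,S_2$ be compact connected semisimple Lie groups, and let a finite set $F$ generate a dense subgroup of $S_1\times S_2$. If both projections of $F$ have a spectral gap, so does $F$.*

*Proof.* Irreducible representations of the product have the form $\operatorname{Hom}(E_1,E_2)$, where $(\pi_i,E_i)$ is irreducible for $S_i$. Write $k_i=\dim E_i$. In this proof, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the Hilbert–Schmidt and trace norms. If there is no gap, there is a sequence of nontrivial such representations and unit vectors $B$ with
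$$\|\pi_2(\gamma)B-B\pi_1(\gamma)\|_2\to0\qquad(\gamma\in F).$$

We first show that $k_1\to\infty$ along every such sequence. The operator $B^*B$ is asymptotically invariant under conjugation by $\pi_1(F)$ in trace norm. The Powers–Størmer inequality $\|\sqrt P-\sqrt Q\|_2^2\le\|P-Q\|_1$, for positive $P,Q$ [23], makes $|B|=(B^*B)^{1/2}$ asymptotically invariant in Hilbert–Schmidt norm. The gap on $S_1$ and Schur's lemma give
$$\big\||B|-I/\sqrt{k_1}\big\|_2\to0.\tag{7}$$
Thus $\operatorname{rank}B/k_1\to1$. Likewise $\operatorname{rank}B/k_2\to1$. If $k_1$ were bounded on a subsequence, only finitely many representations would occur there. A limit of the vectors $B$ would be fixed by $F$, hence by $S_1\times S_2$, which is impossible.

Now write $B=W|B|$, with $W$ a partial isometry. By (7), $\|B-W/\sqrt{k_1}\|_2\to0$. Therefore
$$\|I-W^*W\|_2=o(\sqrt{k_1}),\qquad\|\pi_2(\gamma)W-W\pi_1(\gamma)\|_2=o(\sqrt{k_1}).\tag{8}$$
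Let $X_i$ be an orthonormal basis of the Lie algebra $\mathfrak s_1$, for an invariant inner product. The Casimir operator of $\pi_1$ is a nonzero scalar. So a common rescaling $A_i$ of the operators $d\pi_1(X_i)$ satisfies $\sum_iA_i^*A_i=I$. Each $A_i$ has operator norm at most one, and $\sum_iX_i\otimes A_i$ is $S_1$-invariant. By (8), the vector
$$k_1^{-1/2}\sum_iX_i\otimes WA_iW^*\in\mathfrak s_1\otimes\operatorname{End}(E_2)$$
has norm tending to one and is asymptotically $F$-invariant.

Some irreducible summand of this representation therefore contains asymptotically invariant unit vectors. Every summand is nontrivial, and its first factor has dimension at most $\dim S_1$. This contradicts the first part. ∎

**Proof of Proposition IV.7.** *Lossless case.* Assume $S\ne\{1\}$, since otherwise there is nothing to prove. The commutator subgroup of $\Gamma\cap G^0$ is dense in $S$ and is represented by balanced words. By Theorem II.2(a), it contains a finite set $F$ generating a dense subgroup of $S$.

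Compact matrix groups are real algebraic, so $S$ is the real Zariski closure of the group generated by $F$. It is thus defined over the field of real algebraic numbers. So is its Lie algebra and, as this field is real closed, so is each simple ideal. Hence $\operatorname{Ad}F$ has algebraic entries in a suitable basis of each ideal.

Lift $F$ to the universal cover of $S$, which is a finite product of compact simple groups. The lifts generate a dense subgroup, since its closure has full dimension. Theorem II.1 gives a gap on each factor, and Lemma VII.2 gives one on the product, hence on $S$. Thus $\psi$ is within $C\eta$ of an $S$-invariant vector, which proves the claim for small $\eta$.

*Damped case.* A balanced word is an isometry $\gamma(x)=R_\gamma x+v_\gamma$. Here $R_\gamma$ does not depend on $\lambda$, and $v_\gamma$ is continuous in $\lambda\in[1/2,1]$. By the first case, choose $F$ so that the $R_\gamma$ have a gap on $SO(n)$.

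At $\lambda=1$, the maps in $F$ have at most one common fixed point. The balanced words form a normal subgroup, so if they all fixed that point, then by uniqueness every $f_u$ would fix it. After adding one word if necessary, $F$ therefore has no common fixed point. Since a linear least-squares problem attains its minimum,
$$\inf_{x}\max_{\gamma\in F}|\gamma(x)-x|\ge c.\tag{9}$$
This persists for $\lambda$ near one, because only the $v_\gamma$ change.

For $\omega\in\mathbb R^n$ and $\phi\in L^2(SO(n))$, define
$$(\pi_\omega(\gamma)\phi)(\sigma)=e^{i\langle\sigma\omega,v_\gamma\rangle}\phi(R_\gamma^{-1}\sigma).$$
Fix a small $\varrho\in(0,1]$. Suppose that $|\omega|\ge1$ and that a unit vector $\phi$ is moved by at most $\varrho^2$ by every $\pi_\omega(\gamma)$, $\gamma\in F$. We derive a contradiction.

The gap, applied to $|\phi|$, gives $\||\phi|-1\|_2\le C\varrho^2$. So we may replace $\phi$ by a function of modulus one that is moved by at most $C\varrho^2$. Choose $g\in SO(n)$ such that $\omega'=g\omega-\omega$ has length $\varrho$. The function $\phi'(\sigma)=\phi(\sigma g)\overline{\phi(\sigma)}$ is moved by at most $C\varrho^2$ by every $\pi_{\omega'}(\gamma)$.

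The phase in $\pi_{\omega'}$ is $1+O(\varrho)$. By the gap again, after multiplication by a constant of modulus one, $\phi'=1+\chi$ with $\|\chi\|_2\le C\varrho$. Expanding the phase gives
$$\big\|\,i\langle\sigma\omega',v_\gamma\rangle+\chi(R_\gamma^{-1}\sigma)-\chi(\sigma)\big\|_2\le C\varrho^2 .$$
Take imaginary parts and project onto the left-invariant space of functions $\sigma\mapsto\langle\sigma\omega',x\rangle$, $x\in\mathbb R^n$. Such a function has norm $\varrho|x|/\sqrt n$. If $\operatorname{Im}\chi$ projects to the function given by $x$, we obtain $|v_\gamma+R_\gamma x-x|\le C\varrho$ for all $\gamma\in F$. This contradicts (9) when $\varrho$ is small.

Let $\widehat\psi$ be the unitary Fourier transform, with kernel $e^{i\langle\omega,x\rangle}$. On the function $\sigma\mapsto\widehat\psi(\sigma\omega)$, the operator $T_\gamma$ acts as $\pi_\omega(\gamma)$. Integrating the bound just proved over $\omega$ gives
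$$\int_{|\omega|\ge1}|\widehat\psi|^2\le\varrho^{-4}\sum_{\gamma\in F}\|T_\gamma\psi-\psi\|_2^2\le C\eta^2 .$$
A translation $g$ of length at most $1/20$ therefore satisfies $\|T_g\psi-\psi\|_2^2\le1/400+4C\eta^2$. Choose $\eta$ small. ∎

### C. The lower bounds

Under Assumption 1 we use the principal orbit theorem [21]. There is an open $G$-invariant set $\mathcal M_0\subseteq\mathcal M$ of full measure whose $S$-orbits have dimension $d$ and are the fibres of a smooth bundle over the connected manifold $\mathcal M_0/S$. Let $\Pi_x$ be the orthogonal projection of $\mathbb R^\nu$ onto the tangent space of $Sx$ at $x$. Then $\Pi_{gx}=g\Pi_xg^{-1}$ for $g\in G$.

On a compact $G$-invariant set $\mathcal K\subset\mathcal M_0$, the map $\Pi$ is Lipschitz. Within a fixed distance of any point of $\mathcal K$, its orbit is a graph over the tangent space, with uniformly bounded second derivatives. In particular, each orbit in $\mathcal K$ is covered by $C_{\mathcal K}\varrho^{-d}$ balls of radius $\varrho\le1$, and
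$$|(I-\Pi_x)(y-x)|\le C_{\mathcal K}|y-x|^2\qquad(x\in\mathcal K,\ y\in Sx).\tag{10}$$

**Lemma VII.3.** *Under either assumption there is $\varepsilon_0>0$ with the following property. Suppose that $r\le\varepsilon\le\varepsilon_0$ and that, for some $t\le l'$, $\|T_g\psi_t-\psi_t\|_2\le1/10$ for all $g\in\mathcal H$. Then $N\ge c\,r^{-d}\varepsilon^{d-n}$ under Assumption 1, and $N\ge cVr^{-n}$ under Assumption 2.*

*Proof.* Let $\mathcal C$ be the set of values of $\hat\xi_t$. Choose a constant $M$ such that each of the events $|Z|>M$ and $|\hat\xi_t-\xi_t|>M\varepsilon$ has probability at most $1/10$. Draw $g$ uniformly from $\mathcal H$, independently of everything else.

The point $\hat\xi_t+r_tZ$ lies within $Mr$ of $\mathcal C$ with probability at least $9/10$. Its image under $g$ has the same law up to total variation $1/10$. Hence, with probability at least $6/10$,
$$|\hat\xi_t-\xi_t|\le M\varepsilon\quad\text{and}\quad|g\hat\xi_t-z|\le2Mr\ \text{ for some }z\in\mathcal C.\tag{11}$$

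Under Assumption 2, fix $z$. For small $\varepsilon_0$, (11) requires $|\xi_t-z|\le1$, which has probability at most $C/V$. Given $(\xi_t,\hat\xi_t)$, the condition on $g$ has probability at most $Cr^n$. Summing over $z$ gives $6/10\le CNr^n/V$.

Under Assumption 1, the law of $\xi_t$ is at most $C\mu$. So we can fix a compact invariant $\mathcal K\subset\mathcal M_0$ that contains $\xi_t$ with probability at least $9/10$. For $y$ in a small compact neighbourhood of $\mathcal K$ in $\mathbb R^\nu$, the map $g\mapsto gy$ has rank at least $d$ everywhere. Locally in $(g,y)$, some $d$ of its coordinates form a submersion. By compactness,
$$\mathbb P_g(|gy-z|\le2Mr)\le Cr^d$$
uniformly in such $y$ and in $z$. For small $\varepsilon_0$, this applies to $y=\hat\xi_t$ whenever $\xi_t\in\mathcal K$ and $|\hat\xi_t-\xi_t|\le M\varepsilon$.

For fixed $z$, (11) also requires $\operatorname{dist}(\xi_t,Sz)\le3M\varepsilon$. All points of $\mathcal K$ with this property lie within $6M\varepsilon$ of a single orbit in $\mathcal K$. By (2), they carry probability at most $C\varepsilon^{n-d}$. Summing over $z$ gives $1/2\le CNr^d\varepsilon^{n-d}$. ∎

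**Proof of Theorem IV.1.** At $t=0$, Markov's inequality with (2) and (3) gives
$$N\ge cV\varepsilon^{-n}.\tag{12}$$
This settles the case $d=0$, and the case of bounded $l$.

For algebraic entries, take $F,\eta$ from Proposition IV.7. Set $r=M\varepsilon l^{-\theta}$, with $M$ a large constant. For all large $l$ we have $r\le\varepsilon$, and the bound in Proposition IV.6 is at most $\eta^2$. Proposition IV.7 and Lemma VII.3 give $N\ge c\,l^{\theta d}\varepsilon^{-n}$.

For arbitrary entries, Theorem II.2(a) still provides a finite set $F$ of balanced words generating a dense subgroup of $S$. Let $a$ be as in Theorem II.2(b), and put
$$L=\log^a(l/\varepsilon),\qquad r=ML^2\varepsilon l^{-\theta}.$$
If $r>\varepsilon$, the claim follows from (12). Otherwise $l\ge ML^2$, and Proposition IV.6 gives a time $t$ at which every $\gamma\in F$ moves $\psi_t$ by at most $C/(L\sqrt M)$.

Given $g\in S$, take a word $g'$ in $F\cup F^{-1}$ of length at most $CL$ with $\|g-g'\|\le c\,\varepsilon/l\le cr$, where $c$ is small. Lemma VII.1 gives
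$$\|T_g\psi_t-T_{g'}\psi_t\|_2^2\le\mathbb E|(g-g')\hat\xi_t|/r\le1/400 .$$
Also $\|T_{g'}\psi_t-\psi_t\|_2\le C/\sqrt M\le1/20$ for large $M$. Lemma VII.3 completes the proof. ∎

### D. Constructions for lossless systems

**Proof of Theorem IV.2.** Fix $l$. Constants with subscript $l$ may depend on $l$, but not on $\varepsilon$. It suffices to achieve error $C\varepsilon$ and then rescale.

*Step 1: a net of orbits that can be propagated exactly.* Give $\mathcal M/S$ the Euclidean distance between orbits. The modes induce a group $\bar\Gamma$ of isometries of this space. It is finitely generated and virtually abelian, since $G^0/S$ is abelian. Its word balls $\mathcal B_k$, for the modes and their inverses, therefore satisfy $|\mathcal B_k|\asymp(k+1)^b$ for some $b$. A maximal disjoint family of translates $\gamma_i\mathcal B_{\lfloor l/2\rfloor}$, with $\gamma_i\in\mathcal B_{3l}$, gives
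$$\mathcal B_{3l}\subseteq\bigcup_{i\le M}\gamma_i\mathcal B_l,\tag{13}$$
where $M$ is independent of $l$.

Choose a maximal family of orbits $z_j\in\mathcal X/S$ such that the sets $\mathcal B_lz_j$ are at mutual distance at least $\varepsilon$. Define the *tubes*
$$\mathcal T(\gamma,j)=\{x\in\mathcal X:\operatorname{dist}(x,\gamma z_j)<\varepsilon\},\qquad\gamma\in\mathcal B_{3l}.$$
By maximality, the tubes with $\gamma\in\mathcal B_{2l}$ cover $\mathcal X$. An input word of length at most $l$ maps each of these exactly onto another tube.

*Step 2: bounded overlap.* Partition $\mathcal X$ into *blocks*, namely the Voronoi cells of a maximal $\varepsilon/2$-separated set of centres. There are at most $C\varepsilon^{-n}$ blocks, each of diameter at most $\varepsilon$.

If $\mathcal T(\gamma,j)$ meets the block with centre $o$, then $\operatorname{dist}(o,\gamma z_j)<2\varepsilon$. For $\gamma$ in one set $\gamma_i\mathcal B_l$, orbits with different $j$ are $\varepsilon$-separated. By packing and (13), at most $5^\nu M$ indices $j$ occur. So every block meets at most $5^\nu M|\mathcal B_{3l}|$ tubes.

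Let $\mathcal Z$ consist of the points of $\mathcal X$ that lie outside $\mathcal M_0$, or whose orbit is fixed by a nonidentity element of $\mathcal B_{6l}$. Such an element acts as a nontrivial Riemannian isometry of the connected manifold $\mathcal M_0/S$, so its fixed set is null. Thus $\mathcal Z$ is compact and null.

For $\beta>0$, call a block *bad* if its centre is at distance less than $\beta$ from $\mathcal Z$, and *good* otherwise. By volume comparison, for small $\varepsilon$ there are at most $\alpha(\beta)\varepsilon^{-n}$ bad blocks, where $\alpha(\beta)\to0$ as $\beta\to0$.

On the compact set $\mathcal X_\beta=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal Z)\ge\beta\}$, the nonidentity elements of $\mathcal B_{6l}$ displace orbits by at least a fixed positive amount. If a block meets both $\mathcal T(\gamma,j)$ and $\mathcal T(\gamma',j)$, then $\gamma'\gamma^{-1}$ displaces the orbit of its centre by less than $4\varepsilon$. Hence, for small $\varepsilon$, a good block meets at most $5^\nu M$ tubes.

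*Step 3: the partition.* Split every block according to membership in the tubes. In a good block with centre $o$, split further so that the image of each cell under $\Pi_o$ has diameter at most $\varepsilon/l$. This gives at most $Cl^d$ cells per good block.

In a bad block, split further into cells of diameter at most $\varepsilon/l$. This gives at most $C_l$ cells, with $C_l$ independent of $\beta$. Fix $\beta$ with $C_l\alpha(\beta)\le1$. The total size is then at most $Cl^d\varepsilon^{-n}$. Let $\mathcal K$ be a compact invariant neighbourhood of $G\mathcal X_\beta$ in $\mathcal M_0$.

*Step 4: precision.* Take a run from $x$ and a point $y\in[q_t]$. Write $P_j=U_{u_{j-1}}\cdots U_{u_0}$. By the definition of the transitions, there are points $y_0=x,y_1,\dots,y_{t+1}=P_t^{-1}y$ with
$$P_jy_j,\ P_jy_{j+1}\in[q_j]\qquad(0\le j\le t).$$
We must bound $v=y_{t+1}-x$, since $|v|=|y-\xi_t|$. Clearly $|v|\le l\varepsilon$. If all cells of the run lie in bad blocks, then $|v|\le\varepsilon$.

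Otherwise $x\in\mathcal K$ for small $\varepsilon$. A step in a bad block has length at most $\varepsilon/l$. For a step in a good block with centre $o$, the point $o'=P_j^{-1}o$ lies within $(l+1)\varepsilon$ of $x$, and $|\Pi_{o'}(y_{j+1}-y_j)|\le\varepsilon/l$. Since $\Pi$ is Lipschitz on $\mathcal K$, summing gives
$$|\Pi_xv|\le\varepsilon+C_l\varepsilon^2 .$$

For the normal component, take a tube $\mathcal T=\mathcal T(\gamma,j)$ containing $x$, with $\gamma\in\mathcal B_{2l}$. A cell that meets a tube lies inside it. By induction, $[q_t]\subseteq P_t\mathcal T$. Thus $y_{t+1}\in\mathcal T$, and $y_{t+1}$ is within $2\varepsilon$ of a point of $Sx$. By (10),
$$|(I-\Pi_x)v|\le2\varepsilon+C_l\varepsilon^2 .$$
Hence $|v|\le4\varepsilon$ for small $\varepsilon$.

*Step 5: the Markov model.* Put $\delta=\varepsilon/\sqrt l$. On each orbit $\gamma z_j$, $\gamma\in\mathcal B_{3l}$, take a maximal $\delta$-separated set if the orbit lies in $\mathcal K$, and a maximal $\varepsilon/l$-separated set otherwise. These points serve as states and as outputs.

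A good block meets at most $C$ of the orbits. They lie in $\mathcal K$ and are nearly flat at scale $\varepsilon$, so the block contains at most $Cl^{d/2}$ states. Any block contains at most $C_l$ states, independently of $\beta$, and we may assume that this was accounted for when $\beta$ was chosen. The size is at most $Cl^{d/2}\varepsilon^{-n}$.

Encode $x$ by a state within $2\varepsilon$ on an orbit with $\gamma\in\mathcal B_{2l}$. From a state $y$, round $y'=U_uy$ to a state on the orbit of $y'$. Within the horizon, this orbit always belongs to our list; define the remaining transitions arbitrarily. Outside $\mathcal K$, use the nearest state. These errors total at most $\varepsilon$.

Inside $\mathcal K$, consider the states $y''$ on the orbit with $|y''-y'|\le4\delta$. For every unit tangent vector $e$, the orbit contains a point $y'+2\delta e+O_l(\delta^2)$. A state within $\delta$ of that point has $\langle y''-y',e\rangle>0$. So the vectors $\Pi_{y'}(y''-y')$ have zero in their convex hull. Choose $y''$ randomly so that their mean is zero. By (10), $|\mathbb E(y''-y')|\le C_l\delta^2$.

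For every input word, the error pulled back by $P_t^{-1}$ is then the sum of the initial error, a martingale with second moment at most $16l\delta^2=16\varepsilon^2$, and a bias of size at most $C_l\varepsilon^2$. Its second moment is at most $C\varepsilon^2$ for small $\varepsilon$. ∎

### E. Damped systems

**Proof of Theorem IV.4(b).** For $l\le1/(1-\lambda)$, repeat the algebraic case of the proof of Theorem IV.1, using the second bound of Lemma VII.3. This gives $N\ge cV(l^\theta/\varepsilon)^n$. Taking $l=\lfloor1/(1-\lambda)\rfloor$ gives the lower bound for $N_\infty$.

A partition into cells of diameter $\delta$ has precision at most $\delta\sum_{j<l}\lambda^j\le\delta\min\{l,1/(1-\lambda)\}$. This gives the upper bounds for $N_{\rm part}$ and $N_\infty$. Unbiased rounding to the vertices of cubes of diameter $\delta=\varepsilon/\sqrt l$ has mean squared error at most $l\delta^2=\varepsilon^2$. Its states stay within $\delta/(1-\lambda)$ of $\mathcal X$, in a set of volume at most $CV$. This gives the upper bound for $N_{\rm mc}$. ∎

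**Proof of Theorem IV.4(a).** The group generated by the $f_u$ has an abelian normal subgroup of translations with virtually abelian quotient, so it is amenable. It acts freely on $\mathbb R^n$ off a null set. Let $k$ be the least integer with $\lambda^k\le1/2$, so that $\lambda^k>1/4$. Let $\mathcal B$ be the set of compositions of at most $k$ modes, including the identity.

Fix $\beta>0$. By Theorem II.3, there is a Borel subrelation of the orbit relation, with finite classes, that relates $x$ to every $f(x)$, $f\in\mathcal B$, for all $x\in\mathcal X$ outside a set of volume less than $\beta$. Choose a representative of each class in a Borel way. Let $g_x$ be the group element sending the representative of the class of $x$ to $x$. Outside the exceptional set,
$$g_{f(x)}=f\circ g_x\qquad(f\in\mathcal B).\tag{14}$$

The function $x\mapsto g_x$ takes countably many values. By changing it on a set of arbitrarily small volume, we can make it constant on each of finitely many cubes partitioning a neighbourhood of $\mathcal X$. Then (14) fails only on a Jordan measurable subset of $\mathcal X$ of volume at most $2\beta$.

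For a similarity $g$, let $\Lambda(g,\varrho)$ be the unique grid $g(2^j\mathbb Z^n)$, $j\in\mathbb Z$, with spacing in $(\varrho/2,\varrho]$. For fixed $g$ these grids are nested. Each $f\in\mathcal B$ has ratio greater than $1/4$, so
$$f(\Lambda(g,\varepsilon))\subseteq\Lambda(f\circ g,\varepsilon/4).\tag{15}$$

Let $\mathcal Y_0=\{x\in\mathcal X:x\in\Lambda(g_x,\varepsilon)\}$. Add $o(\varepsilon^{-n})$ points near the boundaries of the cubes and of $\mathcal X$, so that $\mathcal Y_0$ becomes a $\sqrt n\,\varepsilon$-net of $\mathcal X$. Put $\mathcal Y=\bigcup_{f\in\mathcal B}f(\mathcal Y_0)$. By (14) and (15), every $y\in\mathcal Y$ lies in $\Lambda(g_y,\varepsilon/4)$, unless it is the image of an exceptional or added point. Counting grid points in Jordan measurable sets gives
$$|\mathcal Y|\le\big(8^nV+2^{n+1}\beta|\mathcal B|+o(1)\big)\varepsilon^{-n}.$$
Choose first $\beta$ and then $\varepsilon$ so small that $|\mathcal Y|\le9^nV\varepsilon^{-n}$.

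Encode $x$ by a nearest point of $\mathcal Y_0$. From $y\in\mathcal Y$, move to $f_u(y)$ if this point lies in $\mathcal Y$, and otherwise to a nearest point of $\mathcal Y_0$. Each rounding costs at most $\sqrt n\,\varepsilon$ and is followed by at least $k$ exact steps. The error is therefore at most $\sqrt n\,\varepsilon\sum_{j\ge0}2^{-j}=2\sqrt n\,\varepsilon$ at all times. With closed balls of this radius as cells, the abstraction is sound and has precision $4\sqrt n\,\varepsilon$ for every horizon. Rescaling $\varepsilon$ completes the proof. ∎
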